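# Horizon-Free Communication for Decentralized Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how $N$ agents on a communication graph can find one policy that maximizes their total reward, when their environments have different state spaces, dynamics, rewards and discount factors. Under a condition on state visitation ratios, Zeng et al. (2021) reach an $\epsilon$-optimal policy in a number of rounds polynomial in $1/\epsilon$, the effective horizon $H$, the numbers of states and actions, and a distribution mismatch coefficient. We give a method that, under the same condition, needs $O(D\log(NH/\epsilon))$ rounds on a graph of diameter $D$. Every method needs $D$ rounds. The proof shows that the condition forces a triangular structure on the problem, which the agents exploit by dividing the states among themselves at random. We also show that, when training and evaluation use the same initial distributions, the condition is necessary for the objective to be free of spurious local maxima for all rewards.

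## 1 INTRODUCTION

Reinforcement learning (RL) usually produces a policy for one Markov decision process (MDP). Multi-task reinforcement learning (MTRL) asks for one policy that does well on several MDPs together. In its decentralized form, each task belongs to one agent, and an agent can talk only to its neighbors in a graph. The number of communication rounds is then a basic measure of cost.

Zeng et al. (2021) formulated this problem for tasks with overlapping state spaces. They showed that the total reward can have stationary points that are not optimal. They also showed that a decentralized policy gradient method reaches the global optimum if certain ratios of visitation frequencies agree across tasks. They left open whether the rate can be improved and whether the condition can be relaxed. The faster rates with no error floor that we know of from later work assume one state space and one transition kernel. We address both questions in the original setting, with exact policy evaluation as in their analysis.

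**Main Contributions**

- Under the condition of Zeng et al., our algorithm gives every agent the same $\epsilon$-optimal policy after $O(D\Lambda)$ rounds, where $\Lambda=\log(2NH/\epsilon)$ (Theorem 2). Messages have the size of a policy, and each agent performs $O(H\Lambda)$ local policy evaluations. Neither count depends on the numbers of states and actions or on a mismatch coefficient. The number of rounds is optimal on every graph up to the factor $\Lambda$ (Proposition 2).
- For arbitrary tasks, the algorithm identifies the states at which the tasks conflict and optimizes the policy over all other states at the same rate (Theorem 1). This yields a global guarantee whose cost is exponential only in the number of policy parameters at conflicting states (Corollary 1).
- If even one state is conflicting, then every deterministic policy is a suboptimal strict local maximum for some open set of rewards (Proposition 1).

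### 1.1 Related Works

Table 1 compares our bounds with the closest results. There $\sigma_2$ is the second singular value of the gossip matrix and $\kappa$ is the mismatch coefficient of Zeng et al. (2021).

**Table 1: Order of the number of rounds for accuracy $\epsilon$**

| Result | Tasks | Rounds |
|---|---|---|
| Zeng et al. (2021), Theorem 2 | Assumption 2 | $N\lvert\mathcal S\rvert^2\lvert\mathcal A\rvert^2H^6\kappa^2/((1-\sigma_2)^2\epsilon^2)$ |
| Yang et al. (2024), error averaged over tasks | common dynamics | $\sqrt N H^{9/2}\log\lvert\mathcal A\rvert/((1-\sigma_2)\epsilon^{3/2})+H^2/\epsilon$ |
| This paper, plain gossip | Assumption 2 | $\Lambda^2/(1-\sigma_2)$ |
| This paper, accelerated gossip | Assumption 2 | $\Lambda^2/\sqrt{1-\sigma_2}$ |
| This paper, spanning tree | Assumption 2 | $D\Lambda$ |
| Lower bound | common dynamics | $D$ |

Yang et al. (2024) combine natural policy gradient with gradient tracking. They also prove linear convergence to an entropy-regularized optimum, at a rate that degrades polynomially as the regularization vanishes. Zeng et al. (2024) add constraints, and Zhu et al. (2024) treat stochastic gradients with a server. These global guarantees assume common dynamics. For different dynamics, Jin et al. (2022) and Labbi et al. (2026) prove bounds with an error floor that depends on the heterogeneity.

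With common dynamics and exact evaluation, a logarithmic rate is easy, since the agents can average their reward tables. The difficult case is the one in which no agent sees the whole state space. The closest work here is Jin et al. (2024), where agents confined to regions of a single MDP solve local problems and synchronize through a server. Their number of synchronizations is linear in $H$ in the worst case, although their assumptions are not comparable with ours. Decomposing an MDP into regions is an older idea (Dean and Lin, 1995). Lower bounds based on graph distance appear in Scaman et al. (2017) and, for dynamic programming, in Shihab (2026).

Several of our tools are classical. Using an advantage function as a reward is a form of shaping (Ng et al., 1999), and solving a local problem built from a global gradient is familiar from distributed optimization (Shamir et al., 2014). Pooling hidden states by their visitation frequencies appears in Singh et al. (1994), and censored chains are surveyed by Meyer (1989). Representing a set by its member of least random rank is used by Cohen (1997). Our main new ingredient is the triangular representation in Proposition 3, together with its use to remove the polynomial dependence on $H$.

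## 2 MULTI-TASK REINFORCEMENT LEARNING

### 2.1 MTRL Formulation

There are $N\ge2$ agents. Agent $i$ has a finite MDP $(\mathcal S_i,\mathcal A,P_i,r_i,\gamma_i)$ with rewards in $[0,1]$ and $\gamma_i\in(0,1)$. We write

$$\mathcal S=\bigcup_i\mathcal S_i,\qquad \mathcal I(s)=\{i:s\in\mathcal S_i\},\qquad \gamma=\max_i\gamma_i,\qquad H=\frac1{1-\gamma}.$$

A policy $\pi$ assigns a distribution $\pi(\cdot|s)$ on $\mathcal A$ to each $s\in\mathcal S$. For a function $f$ of states and actions, let $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$. The value and advantage functions of task $i$ are $V_i^\pi$ and $A_i^\pi$, so $|A_i^\pi|\le H$. Given initial distributions $\rho_i$, the objective is

$$\max_\pi\ V(\pi;\boldsymbol\rho)=\sum_{i=1}^NV_i^\pi(\rho_i).\tag{1}$$

The agents train with initial distributions $\mu_i$ that may differ from $\rho_i$. We take $\mu_i$ positive on $\mathcal S_i$; the mismatch coefficient of Zeng et al. also divides by $\mu_i(s)$.

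Let $d^\pi_{i,\mu_i}$ be the discounted visitation distribution of task $i$ started from $\mu_i$, and define

$$x_i^\pi(s)=\frac{d^\pi_{i,\mu_i}(s)}{1-\gamma_i}=\sum_{n\ge0}\gamma_i^n\Pr(s_n=s),\qquad g_i^\pi(s,a)=x_i^\pi(s)A_i^\pi(s,a).$$

Both are zero outside $\mathcal S_i$. The vector $g_i^\pi$ is the policy gradient of task $i$: the derivative of $V_i^\pi(\mu_i)$ in the softmax parameter $\theta_{s,a}$ is $\pi(a|s)g_i^\pi(s,a)$. Finally, let

$$x^\pi=\sum_ix_i^\pi,\qquad g^\pi=\sum_ig_i^\pi,\qquad b_i^\pi(s)=\frac{x_i^\pi(s)}{x^\pi(s)},\qquad A^\pi(s,a)=\sum_{i\in\mathcal I(s)}b_i^\pi(s)A_i^\pi(s,a).$$

Thus $b_i^\pi(s)$ is the share of task $i$ in the visits to $s$. The performance difference lemma (Kakade and Langford, 2002) states that

$$V(\pi';\boldsymbol\mu)-V(\pi;\boldsymbol\mu)=\sum_{s,a}\pi'(a|s)\sum_{i\in\mathcal I(s)}x_i^{\pi'}(s)A_i^\pi(s,a).\tag{2}$$

### 2.2 MTRL Challenges

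**Conflicting states.** The gradient weights the advantages by $x_i^\pi$, whereas (2) weights them by $x_i^{\pi'}$. This leads to the following definition.

**Definition 1.** A state $s$ is *aligned* if the shares $b_i^\pi(s)$ do not depend on $\pi$, in which case we write $b_i(s)$. Otherwise it is *conflicting*. The set of aligned states is $\mathcal T$.

A state that belongs to only one task is aligned. All states are aligned in each of the following cases.

- The tasks differ only in their rewards.
- Actions do not affect transitions.
- The tasks share a discount factor, and each is the restriction of one large MDP to a set of states closed under taking predecessors. Exits lead to a private absorbing state, and on its set each $\mu_i$ is proportional to a common measure.

The last case arises when a task ends as soon as its goal becomes unreachable.

**Long chains of dependence.** Alignment does not make the gradient informative. Consider a chain $s_1,\dots,s_N$ in which each state offers the actions *stop* and *go*, and task $i$ contains only the first $i$ states of the chain. Stopping pays $1/4$ in total, going past $s_N$ pays $1$, and $H=2N$. Section A gives the details.

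All states are aligned, and it is optimal always to go. However, the gradient for *go* at $s_t$ is negative as long as both $s_t$ and $s_{t+1}$ stop. Consider a method that starts by stopping everywhere and moves probability only to actions with positive gradient. It needs $H/2$ gradient exchanges to change $s_1$, whatever its step size. This applies in particular to policy iteration on the summed gradient.

## 3 DECENTRALIZED POLICY GRADIENT WITH RANDOM OWNERSHIP

One exchange of gradients contains more information than one gradient step uses. Suppose $\pi'$ differs from $\pi$ only on a set $B\subseteq\mathcal S_i\cap\mathcal T$. At an aligned state, the ratio $x_j^{\pi'}(s)/x_j^\pi(s)$ is the same for all $j\in\mathcal I(s)$. Hence (2) becomes

$$V(\pi';\boldsymbol\mu)-V(\pi;\boldsymbol\mu)=\sum_{s\in B}x_i^{\pi'}(s)\sum_a\pi'(a|s)\frac{g^\pi(s,a)}{x_i^\pi(s)}.$$

The right side is the value of $\pi'$ in environment $i$ under a surrogate reward. Agent $i$ can therefore maximize the global objective over $B$ without further communication. Our algorithm lets all agents do this at once, on disjoint sets chosen at random.

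The agents communicate over a connected undirected graph $\mathcal G$ of diameter $D$. In one round, each agent sends $O(|\mathcal S||\mathcal A|)$ numbers to each neighbor. We use two routines, each lasting $R\ge D$ rounds.

- *Summation.* Each agent $j$ inputs a vector $z_j$, and agent $i$ obtains $\sum_jC_{ij}z_j$, where $|C_{ij}-1|\le\eta<1$. Section 4 gives three implementations.
- *Flooding.* For each state, each agent forwards the policy row it has received, or the smallest or largest number it has seen. After $D$ rounds all agents agree.

> **Algorithm 1: Decentralized Policy Gradient with Random Ownership**
>
> **Initialization:** All agents start from a common policy $\pi^0$.
>
> a) Each agent draws an independent uniform label from $[0,1]$. The *owner* $o(s)$ is the member of $\mathcal I(s)$ with the smallest label, found by flooding.
>
> b) For each $s$, the owner draws $\pi^{\rm test}(\cdot|s)$ uniformly from the simplex and floods it. The agents then flood the minimum and maximum over $i\in\mathcal I(s)$ of $x_i^{\pi^{\rm test}}(s)/x_i^{\pi^0}(s)$. Let $B_i$ consist of the states owned by $i$ at which these two numbers agree.
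>
> **For** $k=0,\dots,K-1$, each agent $i$ does the following.
>
> 1. Compute $g_i^{\pi^k}$ and obtain $\hat g_i=\sum_jC_{ij}g_j^{\pi^k}$ by summation.
> 2. Set $c_i(s,a)=\hat g_i(s,a)/x_i^{\pi^k}(s)$ for $s\in B_i$, and $c_i=0$ elsewhere. Starting from $\pi^k$, take $M$ steps of policy iteration in $(\mathcal S_i,\mathcal A,P_i,c_i,\gamma_i)$, changing only the states in $B_i$.
> 3. Flood the new rows for $B_i$. Substituting all new rows into $\pi^k$ gives $\pi^{k+1}$.

A step of policy iteration (Howard, 1960) selects an action of largest advantage, with ties broken arbitrarily. It is the limit of a natural policy gradient step as the step size grows (Kakade, 2001).

Since $(c_i)_{\pi^k}=0$, the first local step simply maximizes $\hat g_i(s,\cdot)$. So for $M=1$, an agent evaluates only its own reward. For $M>1$, it also evaluates the surrogate reward in its own environment. The algorithm uses $(2K+3)R$ rounds and $O(KM)$ evaluations per agent. No transition kernel is transmitted.

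## 4 CONVERGENCE ANALYSIS

For the gossip implementations we use the same weights as Zeng et al. (2021).

**Assumption 1.** The matrix $W$ is doubly stochastic with positive diagonal. For $i\ne j$, the entry $W_{ij}$ is positive exactly when $(i,j)$ is an edge of $\mathcal G$.

Then $\sigma_2=\|W-\mathbf 1\mathbf 1^\top/N\|_2<1$. Summation can be implemented with the following numbers of rounds (Section B.2):

$$R=\begin{cases}\lceil\ln(N/\eta)/(1-\sigma_2)\rceil&\text{by plain gossip},\\ \lceil\log_2(2N/\eta)/\sqrt{1-\sigma_2}\,\rceil&\text{by accelerated gossip, if }W=W^\top,\\ 2D&\text{on a breadth-first spanning tree, with }\eta=0.\end{cases}\tag{3}$$

Our first result assumes no relation between the tasks. Let $\Pi^0$ be the set of policies that equal $\pi^0$ at every conflicting state.

**Theorem 1.** *Run Algorithm 1 with $M\ge2H$, and let*

$$\delta_K=(N+1)H\,2^{-K}+2\eta H^3.$$

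*Then*

$$\mathbb E\big[\max_aA^{\pi^K}(s,a)\big]\le\delta_K\quad\text{for every }s\in\mathcal T,\tag{4}$$

$$\max_{\pi\in\Pi^0}V(\pi;\boldsymbol\mu)-\mathbb E\,V(\pi^K;\boldsymbol\mu)\le NH\delta_K.\tag{5}$$

*For every $M\ge1$, both bounds hold almost surely, without the expectations, when $\delta_K$ is replaced by $H\gamma^K+2\eta H^3$.*

The proof is in Section B.1. The second part recovers the rate $\gamma^K$ of policy iteration on a single MDP. The first part replaces $\gamma$ by $1/2$, for the following reason. We construct an equivalent single-agent problem in which $\mathcal I(s)$ can only shrink along a trajectory. Each iteration corrects the policy along a trajectory up to the next change of owner, or for $M$ steps. Along any decreasing sequence of sets, the member with the smallest random label changes only $O(\log N)$ times on average.

**Remark 1.** Suppose all states are aligned. Let $h\le N$ be the largest number of sets in a strictly decreasing chain of the sets $\mathcal I(s)$. The proof also gives (4) and (5) for $K=h$ and any $M$, with $\delta_K$ replaced by $H\gamma^M+2\eta H^3$. In particular, one gradient exchange suffices when the state spaces coincide, even if the dynamics differ.

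### 4.1 Conflict Between Tasks

If all states are aligned, (2) shows that any policy with $A^\pi\le0$ maximizes $V(\cdot;\boldsymbol\mu)$. In particular, every local maximum is global. Zeng et al. (2021) gave an example with a suboptimal stationary point. The next result shows that every conflict, however small, produces suboptimal strict local maxima for some rewards.

**Proposition 1.** *Fix the transition kernels, the discount factors and $\boldsymbol\mu$, and suppose some state is conflicting. For every deterministic policy $\bar\pi$, there is a nonempty open set of rewards with values in $(0,1)$ for which $\bar\pi$ is a strict local maximizer of $V(\cdot;\boldsymbol\mu)$ but not a global maximizer.*

### 4.2 Reaching the Global Optimum

We now impose the condition of Zeng et al. (2021). We need it only for the $\boldsymbol\mu$ that the algorithm uses.

**Assumption 2.** There is an optimal policy $\pi^*$ for (1) such that, for all policies $\pi$, all states $s$ and all $i,j\in\mathcal I(s)$,

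$$\frac{d^{\pi^*}_{i,\rho_i}(s)}{d^\pi_{i,\mu_i}(s)}=\frac{d^{\pi^*}_{j,\rho_j}(s)}{d^\pi_{j,\mu_j}(s)}.$$

By continuity, it is equivalent to require this only for softmax policies $\pi$.

When $\boldsymbol\rho=\boldsymbol\mu$, the assumption says exactly that every state is aligned. By Proposition 1, it is then the weakest condition on the dynamics that excludes suboptimal local maxima for all rewards. For other $\boldsymbol\rho$, it allows conflicts at states that $\pi^*$ never visits.

**Theorem 2.** *Suppose Assumption 2 holds, and let $\epsilon\in(0,1]$. Run Algorithm 1 with*

$$M=\lceil2H\rceil,\qquad K=\Big\lceil\log_2\frac{4N^2H^2}{\epsilon}\Big\rceil,\qquad \eta\le\frac{\epsilon}{4NH^4}.$$

*Then the final policy, which all agents hold, satisfies*

$$\mathbb E\big[V(\pi^*;\boldsymbol\rho)-V(\pi^K;\boldsymbol\rho)\big]\le\epsilon.$$

*With $\Lambda=\log(2NH/\epsilon)$, each agent performs $O(H\Lambda)$ policy evaluations. The number of rounds is $O(D\Lambda)$ on a spanning tree. Under Assumption 1, it is $O(\Lambda^2/(1-\sigma_2))$ with plain gossip, and $O(\Lambda^2/\sqrt{1-\sigma_2})$ with accelerated gossip and symmetric $W$.*

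*With $M=1$, $K=\lceil H\ln(2NH^2/\epsilon)\rceil$ and the same $\eta$, the error is at most $\epsilon$ almost surely.*

Replacing $\epsilon$ by $p\epsilon$ and applying Markov's inequality gives error at most $\epsilon$ with probability $1-p$. This only adds $\log(1/p)$ to $\Lambda$. If a softmax policy is required, mixing $\pi^K$ with the uniform policy at weight $\epsilon/(NH^2)$ costs at most another $\epsilon$, by the performance difference lemma. If every $\rho_i$ is positive on $\mathcal S_i$, then Assumption 2 makes all states aligned, and the test in step b) can be skipped.

The number of rounds is close to the best possible.

**Proposition 2.** *On every graph of diameter $D$, and for every algorithm that uses fewer than $D$ rounds, there is an instance satisfying Assumption 2 on which some agent's output has expected error at least $H/2$.*

For a path with lazy Metropolis weights, $D$ is of order $1/\sqrt{1-\sigma_2}$. So the exponent of the spectral gap in Theorem 2 cannot be improved in general.

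Without Assumption 2, Theorem 1 confines any exhaustive search to the conflicting states.

**Corollary 1.** *Let $\boldsymbol\rho=\boldsymbol\mu$ and $\epsilon\in(0,1]$, and suppose there are $q$ conflicting states. A common policy with expected error at most $\epsilon$ can be found in*

$$\big(1+\lceil2NH^2|\mathcal A|/\epsilon\rceil\big)^{q(|\mathcal A|-1)}\cdot O(D\Lambda)$$

*rounds.*

## 5 CONCLUSION

Under the visitation condition of Zeng et al. (2021), decentralized MTRL takes $D$ rounds up to one logarithmic factor. When $\boldsymbol\rho=\boldsymbol\mu$, no weaker condition on the dynamics excludes suboptimal local maxima for all rewards.

Our guarantees concern a new algorithm with exact tabular evaluations. They do not sharpen the analysis of the original update, or its stationarity bound at conflicting states. It remains open to determine the exact logarithmic factor, and to obtain the same rate with sampled gradients or approximate alignment.

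# Supplementary Materials

## A Details of the Example in Section 2.2

Let $\mathcal S_i=\{s_1,\dots,s_i,z_i\}$, where $z_i$ is private and absorbing, and let $\gamma_i=1-1/(2N)$. In task $i$, *go* moves $s_t$ to $s_{t+1}$ for $t<i$, and every other move leads to $z_i$. Let $\mu_i(s_t)=1/(N+1)$, with the remaining mass on $z_i$. Task $t$ pays $1/4$ for *stop* at $s_t$, task $N$ pays $1$ for *go* at $s_N$, and all other rewards are zero.

For every $i\ge t$ we have $x_i^\pi(s_t)=u_t$, where

$$u_1=\frac1{N+1},\qquad u_{t+1}=\frac1{N+1}+\gamma u_t\,\pi(\text{go}|s_t).$$

So all states are aligned, and

$$V(\pi;\boldsymbol\mu)=\frac14\sum_tu_t\,\pi(\text{stop}|s_t)+u_N\,\pi(\text{go}|s_N).$$

This is the objective of a single optimal stopping problem. Since $\gamma^N\ge1/2$, it is optimal always to go. If $s_t$ and $s_{t+1}$ both stop, then $g^\pi(s_t,\text{go})=u_t(\gamma-1)/4<0$, as claimed.

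The example also shows the role of the labels. Start Algorithm 1 from the policy that always stops, with $\eta=0$. The owners divide the chain into intervals, and an interval other than the last cannot change before the next one has changed. Labels that increase with $i$ give $N$ intervals, and hence at least $N$ iterations before $s_1$ changes. Random labels give $\sum_{j\le N}1/j$ intervals on average.

## B Proofs

Inequalities between vectors or matrices are entrywise. A *model* is a nonnegative kernel $P(t|s,a)$ such that $Z_\pi=\sum_{n\ge0}P_\pi^n$ is finite for every policy, where $P_\pi(s,t)=\sum_a\pi(a|s)P(t|s,a)$. The discount factor is absorbed into the kernel, and row sums may exceed one. The *weight* of a path is the product of the entries of $P_\pi$ along it.

For a real reward $r$, the value and advantage in a model are

$$V^\pi[r]=Z_\pi r_\pi,\qquad A^\pi[r](s,a)=r(s,a)+\sum_tP(t|s,a)V^\pi[r](t)-V^\pi[r](s).$$

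Multiplying both sides by $I-P_{\pi'}$ verifies the identity

$$V^{\pi'}[r]-V^\pi[r]=Z_{\pi'}\,(A^\pi[r])_{\pi'}.\tag{6}$$

Task $i$ is the model $\gamma_iP_i$, and its quantities carry the subscript $i$.

### B.1 Proof of Theorem 1

**Reduction to aligned states.** A state $s$ is aligned exactly when, for all $i,j\in\mathcal I(s)$, the function

$$\pi\mapsto \frac{x_i^\pi(s)}{x_i^{\pi^0}(s)}-\frac{x_j^\pi(s)}{x_j^{\pi^0}(s)}$$

vanishes identically. This function is rational, so otherwise its zeros have measure zero in the set of policies. Hence, almost surely, the labels are distinct and $B_i=\{s\in\mathcal T:o(s)=i\}$. In particular, all iterates lie in $\Pi^0$.

Replace each conflicting state $s$ by private copies, one for each $i\in\mathcal I(s)$. At the copy in task $i$, give every action the reward and transition law that $\pi^0(\cdot|s)$ induces in that task. For policies in $\Pi^0$, this preserves the values and visitation frequencies of each task, as well as the advantages on $\mathcal T$.

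Every state of the new instance is aligned. At a copy, the gradient is zero and the action has no effect, so adding the copies to the sets $B_i$ does not alter the iterates on $\mathcal T$. It therefore suffices to prove (4) when all states are aligned and $B_i=\{s:o(s)=i\}$. We assume this until the last paragraph of the proof.

The main structural fact is the following proposition, proved in Section B.3.

**Proposition 3.** *Suppose all states are aligned. There are a model $\tilde P$ on $\mathcal S$ and a nonnegative row vector $\tilde\mu$, determined by the kernels, the discount factors and $\boldsymbol\mu$, with the following properties.*

1. *If $\tilde P(t|s,a)>0$, then $\mathcal I(t)\subseteq\mathcal I(s)$.*
2. *For every policy $\pi$ and every nondecreasing $f\ge0$,*
$$\sum_{n\ge0}f(n)\tilde P_\pi^n\mathbf 1\le\Big(\sum_{n\ge0}f(n)\gamma^n\Big)\mathbf 1.$$
*In particular, $\tilde Z_\pi\mathbf 1\le H\mathbf 1$.*
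3. *For every policy $\pi$, $\ \tilde\mu\tilde Z_\pi=x^\pi$.*

Tildes mark the quantities of this model. The agents never compute it.

**Lemma B.1.** *Let $r_1',\dots,r_N'$ be any real rewards for the tasks, and let $r'(s,a)=\sum_{i\in\mathcal I(s)}b_i(s)r_i'(s,a)$. Then, for every policy $\pi$,*

$$\tilde A^\pi[r'](s,a)=\sum_{i\in\mathcal I(s)}b_i(s)A_i^\pi[r_i'](s,a).$$

*Proof.* By property 3, every policy $\pi$ satisfies

$$\tilde\mu\tilde V^\pi[r']=\sum_sx^\pi(s)r'_\pi(s)=\sum_i\mu_iV_i^\pi[r_i'].$$

Let $\pi'$ choose $a$ at $s$ and agree with $\pi$ elsewhere. Subtract this identity for $\pi$ from the one for $\pi'$, and apply (6) on both sides. This gives

$$x^{\pi'}(s)\tilde A^\pi[r'](s,a)=\sum_{i\in\mathcal I(s)}x_i^{\pi'}(s)A_i^\pi[r_i'](s,a).$$

Divide by $x^{\pi'}(s)>0$. ∎

Let $r=\sum_ib_ir_i$, which takes values in $[0,1]$, and write $\tilde V^\pi=\tilde V^\pi[r]$. Lemma B.1 gives $\tilde A^\pi[r]=A^\pi$.

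Fix a maximizer $\pi^\circ$ of $V(\cdot;\boldsymbol\mu)$, chosen independently of the labels. Then $A^{\pi^\circ}\le0$, since otherwise (2) would give an improvement by changing one state. By (6),

$$e_k:=\tilde V^{\pi^\circ}-\tilde V^{\pi^k}\ge0.$$

The definition of the advantage then gives

$$A^{\pi^k}(s,a)=A^{\pi^\circ}(s,a)-\sum_t\tilde P(t|s,a)e_k(t)+e_k(s)\le e_k(s).\tag{7}$$

So it suffices to bound $e_K$. Split $\tilde P=P^{\rm in}+P^{\rm out}$, where $P^{\rm in}$ keeps the transitions with $o(t)=o(s)$. Define the nonnegative matrix

$$L=(P^{\rm in}_{\pi^\circ})^M+\sum_{n=0}^{M-1}(P^{\rm in}_{\pi^\circ})^nP^{\rm out}_{\pi^\circ}.$$

**Lemma B.2.** *For every $k$, $\ e_{k+1}\le Le_k+2\eta H^2\mathbf 1$.*

*Proof.* Write $\pi=\pi^k$ and $\pi^+=\pi^{k+1}$. For $s\in B_i$, let

$$\hat A(s,a)=\frac{\hat g_i(s,a)}{x^\pi(s)}=\sum_{j\in\mathcal I(s)}C_{ij}b_j(s)A_j^\pi(s,a).$$

Then $\hat A_\pi=0$ and $|\hat A-A^\pi|\le\eta H$.

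We first identify the local steps. Apply Lemma B.1 with reward $c_i$ for task $i$ and zero for the other tasks. The combined reward is $b_ic_i=\hat A\,\mathbf 1_{B_i}$. So, for any policy and any $s\in B_i$, the advantages of agent $i$ under $c_i$ are a positive multiple of those in the model $\tilde P$ under $\hat A\,\mathbf 1_{B_i}$. The two have the same maximizing actions.

By property 1, the owner's label cannot decrease along a transition of $\tilde P$. A path that leaves $B_i$ therefore never returns, and it collects no further reward under $\hat A\,\mathbf 1_{B_i}$. It follows that the $N$ local runs together form $M$ steps of policy iteration in the model $P^{\rm in}$ with reward $\hat A$.

Let $\pi_0=\pi,\pi_1,\dots,\pi_M=\pi^+$ be these iterates, and let $\Phi_0,\dots,\Phi_M$ be their values in that model. Then $\Phi_0=0$, and for every policy $\pi'$,

$$\hat A_{\pi_{m+1}}+P^{\rm in}_{\pi_{m+1}}\Phi_m\ge\hat A_{\pi'}+P^{\rm in}_{\pi'}\Phi_m.$$

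Taking $\pi'=\pi_m$ and using (6) gives $\Phi_{m+1}\ge\Phi_m$, so $\Phi_M\ge0$. Taking $\pi'=\pi^\circ$ then gives

$$\Phi_{m+1}=\hat A_{\pi_{m+1}}+P^{\rm in}_{\pi_{m+1}}\Phi_{m+1}\ge\hat A_{\pi^\circ}+P^{\rm in}_{\pi^\circ}\Phi_m.$$

Hence $\Phi_M\ge\sum_{n<M}(P^{\rm in}_{\pi^\circ})^n\hat A_{\pi^\circ}$. By (6) in the model $\tilde P$,

$$\hat A_{\pi^\circ}\ge(A^\pi)_{\pi^\circ}-\eta H\mathbf 1=(I-P^{\rm in}_{\pi^\circ}-P^{\rm out}_{\pi^\circ})e_k-\eta H\mathbf 1.$$

Substituting, telescoping, and using $\sum_n(P^{\rm in}_{\pi^\circ})^n\mathbf 1\le H\mathbf 1$, we obtain

$$\Phi_M\ge e_k-Le_k-\eta H^2\mathbf 1.\tag{8}$$

Next we show that the simultaneous updates do not undo one another. We have $\hat A_{\pi^+}=(I-\tilde P_{\pi^+}+P^{\rm out}_{\pi^+})\Phi_M$. Therefore (6) and $\Phi_M\ge0$ give

$$\begin{aligned}e_k-e_{k+1}&=\tilde Z_{\pi^+}(A^\pi)_{\pi^+}\ge\tilde Z_{\pi^+}\hat A_{\pi^+}-\eta H^2\mathbf 1\\&=\Phi_M+\tilde Z_{\pi^+}P^{\rm out}_{\pi^+}\Phi_M-\eta H^2\mathbf 1\ \ge\ \Phi_M-\eta H^2\mathbf 1.\end{aligned}$$

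Combining this with (8) proves the lemma. ∎

For a path $p$, let $|p|$ be its number of steps, and let $\chi(p)$ be the number of steps at which the owner changes.

**Lemma B.3.** *If $p=(s_0,\dots,s_n)$ is a fixed path with $\mathcal I(s_0)\supseteq\dots\supseteq\mathcal I(s_n)$, then $\mathbb E\,2^{\chi(p)}\le(N+1)/2$.*

*Proof.* List the agents so that each $\mathcal I(s_m)$ is an initial segment of the list. Call position $j$ a *record* if its label is the smallest among the first $j$ labels. The path has $\chi(p)+1$ distinct owners, and each occupies a record position. Position 1 is always a record, so $\chi(p)$ is at most the number of records among positions $2,\dots,N$.

For independent labels with a common continuous distribution, the record events are independent, and position $j$ is a record with probability $1/j$ (Rényi, 1962). Thus

$$\mathbb E\,2^{\chi(p)}\le\prod_{j=2}^N\Big(1+\frac1j\Big)=\frac{N+1}2.\qquad∎$$

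**Completing the proof.** Since $r$ takes values in $[0,1]$, we have $e_0\le\tilde Z_{\pi^\circ}\mathbf 1$. Lemma B.2 gives

$$e_K\le L^K\tilde Z_{\pi^\circ}\mathbf 1+2\eta H^2\sum_{k<K}L^k\mathbf 1.\tag{9}$$

Let $w(p)$ be the weight of a path under $\tilde P_{\pi^\circ}$. This weight does not depend on the labels. Call a path a *piece* if it consists either of $M$ steps with no change of owner, or of fewer than $M$ such steps followed by one change of owner. Then $L(s,t)$ is the total weight of the pieces from $s$ to $t$.

No piece is a proper prefix of another, so reading pieces from the start of a path is unambiguous. This has two consequences. First, $\sum_kL^k\le\tilde Z_{\pi^\circ}$, so the last term in (9) is at most $2\eta H^3\mathbf 1$. Second, $(L^K\tilde Z_{\pi^\circ}\mathbf 1)(s)$ is the total weight of the paths from $s$ that begin with $K$ pieces. Every such path satisfies

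$$|p|\ge K\qquad\text{and}\qquad\chi(p)+|p|/M\ge K.\tag{10}$$

By the first inequality and property 2 with $f(n)=\mathbf 1\{n\ge K\}$, this total weight is at most $H\gamma^K$, for any $M\ge1$.

Now let $M\ge2H$. Then

$$\gamma2^{1/M}\le\Big(1-\frac1H\Big)\Big(1+\frac1{2H}\Big)\le1-\frac1{2H}.$$

By property 1, Lemma B.3 applies to every path of positive weight. Using the second inequality in (10), then Lemma B.3, then property 2 with $f(n)=2^{n/M}$, we get

$$\begin{aligned}\mathbb E\,(L^K\tilde Z_{\pi^\circ}\mathbf 1)(s)&\le2^{-K}\sum_{p\text{ from }s}w(p)\,2^{|p|/M}\,\mathbb E\,2^{\chi(p)}\\&\le2^{-K}\,\frac{N+1}2\sum_{n\ge0}(\gamma2^{1/M})^n\le(N+1)H\,2^{-K}.\end{aligned}$$

Together with (7) and (9), this proves both forms of (4). In the setting of Remark 1, we have $\chi(p)\le h-1$. Then (10) with $K=h$ forces $|p|\ge M$, and such paths have total weight at most $H\gamma^M$.

Finally, return to the original instance and let $\pi\in\Pi^0$. The policies $\pi$ and $\pi^K$ agree at the conflicting states, so those states contribute zero to (2). Hence

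$$V(\pi;\boldsymbol\mu)-V(\pi^K;\boldsymbol\mu)\le\sum_{s\in\mathcal T}x^\pi(s)\max_aA^{\pi^K}(s,a).$$

Since $\sum_sx^\pi(s)\le NH$, (5) follows from (4). ∎

### B.2 Proof of Theorem 2

Let $y_i=d^{\pi^*}_{i,\rho_i}/(1-\gamma_i)$ and $y=\sum_iy_i$, so that $\sum_sy(s)\le NH$. Assumption 2 says that $y_i(s)/x_i^\pi(s)$ is the same for all $i\in\mathcal I(s)$. Equivalently, $y_i(s)=y(s)b_i^\pi(s)$ for every $\pi$. So every state with $y(s)>0$ is aligned.

Applying (6) in each task gives

$$\begin{aligned}V(\pi^*;\boldsymbol\rho)-V(\pi^K;\boldsymbol\rho)&=\sum_{s,a}\pi^*(a|s)\sum_{i\in\mathcal I(s)}y_i(s)A_i^{\pi^K}(s,a)\\&\le\sum_{s\in\mathcal T}y(s)\max_aA^{\pi^K}(s,a).\end{aligned}$$

By Theorem 1, the expectation is at most $N(N+1)H^22^{-K}+2\eta NH^4\le\epsilon$. For $M=1$, the error is almost surely at most $NH^2e^{-K/H}+2\eta NH^4\le\epsilon$.

It remains to verify (3). Let $J=\mathbf 1\mathbf 1^\top/N$.

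- Plain gossip uses $C=NW^R$. Then $|C_{ij}-1|\le N\|W^R-J\|_2\le N\sigma_2^R\le\eta$.
- Accelerated gossip, as in Scaman et al. (2017), uses $C=N\,T_R(W/\sigma_2)/T_R(1/\sigma_2)$, where $T_R$ is the Chebyshev polynomial of degree $R$. If $\sigma_2=0$, plain gossip is already exact. Otherwise, $|T_R|\le1$ on $[-1,1]$ and $T_R(1/\sigma_2)\ge\frac12(1+\sqrt{1-\sigma_2})^R$. Hence $|C_{ij}-1|\le2N\,2^{-R\sqrt{1-\sigma_2}}\le\eta$.
- On a breadth-first tree, partial sums travel to the root and the total travels back, in at most $2D$ rounds.

In the first two cases, $C$ is a polynomial of degree $R$ in $W$ with no zero entry, which implies $R\ge D$. For these cases take $\eta=\epsilon/(4NH^4)$, so that $\log(2N/\eta)=O(\Lambda)$. Since $K=O(\Lambda)$, the stated counts follow from the totals $(2K+3)R$ and $O(KM)$. ∎

### B.3 Proof of Proposition 3

**Pooling the tasks.** Extend $P_i$ and $\mu_i$ by zero outside $\mathcal S_i$, and define

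$$P(t|s,a)=\sum_{i\in\mathcal I(s)}b_i(s)\gamma_iP_i(t|s,a),\qquad\nu=\sum_i\mu_i.$$

The rows of $P$ sum to at most $\gamma$. Each task satisfies the flow equation

$$x_i^\pi(t)=\mu_i(t)+\sum_{s,a}x_i^\pi(s)\pi(a|s)\gamma_iP_i(t|s,a).$$

Summing over $i$ and using $x_i^\pi=b_ix^\pi$ gives $x^\pi=\nu+x^\pi P_\pi$. Thus $x^\pi=\nu Z_\pi$.

The model $P$ may violate property 1, because a task can move from a private state to a shared one. We will remove such transitions by censoring.

**Entrance weights do not depend on the policy.** For a state $t$, let

$$U_t=\{s:\mathcal I(s)\supseteq\mathcal I(t)\},$$

which contains $t$. Fix $t$ and write $U=U_t$.

Suppose $\pi$ and $\pi'$ differ at a single state $z\notin U$. Choose $i\in\mathcal I(t)\setminus\mathcal I(z)$. Task $i$ does not contain $z$, so $x_i^{\pi'}=x_i^\pi$. It contains every $u\in U$, and $x^\pi(u)=x_i^\pi(u)/b_i(u)$. Hence $x^{\pi'}(u)=x^\pi(u)$ for all $u\in U$.

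The matrix $P_{\pi'}-P_\pi$ vanishes outside row $z$. So, for some row vector $v$,

$$Z_{\pi'}-Z_\pi=Z_{\pi'}(P_{\pi'}-P_\pi)Z_\pi=Z_{\pi'}(\cdot,z)\,v.$$

Multiplying on the left by $\nu$ gives $0=x^{\pi'}(z)v(u)$ for $u\in U$. Since $x^{\pi'}(z)>0$, we get $v(u)=0$. Changing one state at a time, we conclude that the submatrix $Z_\pi(\mathcal S,U)$ does not depend on the policy outside $U$.

For $z\in\mathcal S$ and $u\in U$, let $F_\pi(z,u)$ be the total $P_\pi$-weight of the paths from $z$ to $u$ that meet $U$ only at their last vertex. For $z\in U$, this is $\mathbf 1\{z=u\}$. Cutting a path at its first visit to $U$ gives

$$Z_\pi(\mathcal S,U)=F_\pi\,Z_\pi(U,U).$$

Both $I-P_\pi$ and its principal submatrix on $\mathcal S\setminus U$ are invertible. So $Z_\pi(U,U)$ is invertible, being the inverse of the corresponding Schur complement. It follows that $F_\pi$ does not depend on the policy outside $U$. By its definition, it does not depend on the policy inside $U$ either. Therefore $F_\pi$ is the same for all policies, and we denote it by $F^t$.

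**The triangular model.** Define

$$\tilde P(t|s,a)=\mathbf 1\{s\in U_t\}\sum_zP(z|s,a)F^t(z,t),\qquad\tilde\mu(t)=\sum_z\nu(z)F^t(z,t).$$

Property 1 holds by construction.

Call a path $(z_0,\dots,z_m)$ with $m\ge1$ a *segment* if $z_0\in U_{z_m}$ and $z_1,\dots,z_{m-1}\notin U_{z_m}$. Because $F^t$ is the same for all policies, $\tilde P_\pi(s,t)$ is the total $P_\pi$-weight of the segments from $s$ to $t$, for every $\pi$. Hence $\tilde P_\pi^n(s,t)$ is the total weight of the concatenations of $n$ segments from $s$ to $t$.

A path can be written as a concatenation of segments in at most one way. Indeed, if it ends at $t$, its last segment must start at its last visit to $U_t$ before the final vertex. The claim follows by induction on the length. Moreover, a concatenation of $n$ segments has at least $n$ steps. So, for nondecreasing $f\ge0$,

$$\sum_nf(n)\tilde P_\pi^n\le\sum_mf(m)P_\pi^m.$$

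Since $P_\pi^m\mathbf 1\le\gamma^m\mathbf 1$, this proves property 2 and shows that $\tilde P$ is a model.

Finally, $x^\pi(t)$ is the total weight of the paths ending at $t$, each multiplied by $\nu$ at its first vertex. The paths with no visit to $U_t$ before the final vertex contribute $\tilde\mu(t)$. Every other path splits uniquely into an arbitrary path followed by a segment. Therefore $x^\pi=\tilde\mu+x^\pi\tilde P_\pi$, which gives property 3. ∎

### B.4 Proof of Proposition 1

Let $s$ be conflicting. Policies with all probabilities positive are dense, and $b^\pi(s)$ is continuous in $\pi$. So there is such a policy $\pi'$ with $b^{\pi'}(s)\ne b^{\bar\pi}(s)$. The vectors $(x_i^{\bar\pi}(s))_{i\in\mathcal I(s)}$ and $(x_i^{\pi'}(s))_{i\in\mathcal I(s)}$ are then not parallel. Choose $v$, supported on $\mathcal I(s)$ and with $\|v\|_\infty\le1$, such that

$$\sum_iv_ix_i^{\bar\pi}(s)=0,\qquad\beta:=\sum_iv_ix_i^{\pi'}(s)>0.$$

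A conflict requires at least two actions, so we can fix $a\ne\bar\pi(s)$. For $\tau\in(0,1)$, define

$$r_i(t,a')=v_i\,\mathbf 1\{(t,a')=(s,a)\}-\tau\,\mathbf 1\{a'\ne\bar\pi(t)\}.$$

Then $V_i^{\bar\pi}=0$ and $A_i^{\bar\pi}=r_i$. Hence

$$g^{\bar\pi}(t,a')=-\tau x^{\bar\pi}(t)<0\qquad\text{whenever }a'\ne\bar\pi(t).\tag{11}$$

By continuity, $\sum_ix_i^\pi(t)A_i^{\bar\pi}(t,a')<0$ for all these pairs when $\pi$ is close to $\bar\pi$. Since $A_i^{\bar\pi}(t,\bar\pi(t))=0$, (2) shows that $\bar\pi$ is a strict local maximizer. On the other hand, for small $\tau$,

$$V(\pi';\boldsymbol\mu)-V(\bar\pi;\boldsymbol\mu)\ge\pi'(a|s)\beta-\tau NH>0.\tag{12}$$

Replacing $r_i$ by $1/2+r_i/5$ puts the rewards in $(0,1)$, and divides all advantages and value differences by $5$. The strict signs in (11) and (12), and hence both conclusions, persist under small changes of the rewards. ∎

### B.5 Proofs of Proposition 2 and Corollary 1

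**Proposition 2.** Take one state, two actions and a common discount factor. Assumption 2 holds. Choose agents $u$ and $v$ at distance $D$. Let all rewards be zero, except that task $v$ pays $1$ for one action $a$. The error of a policy $\pi$ is then $H(1-\pi(a))$.

After fewer than $D$ rounds, the output of $u$ has the same distribution for both choices of $a$. For one of these choices, $\mathbb E\,\pi(a)\le1/2$. ∎

**Corollary 1.** Find the conflicting states by the initialization of Algorithm 1, and let $m=\lceil2NH^2|\mathcal A|/\epsilon\rceil$. Consider the policies $\pi^0$ that are uniform on $\mathcal T$ and whose other probabilities are multiples of $1/m$. There are at most $(m+1)^{q(|\mathcal A|-1)}$ of them.

For each one, run Algorithm 1 on a spanning tree, with the parameters of Theorem 2 for accuracy $\epsilon/2$. Compute the value of each output by one exact summation, and keep the best output.

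Round the rows of an optimal policy at the conflicting states to this grid, changing each row by at most $|\mathcal A|/m$ in $\ell_1$. By (2), this loses at most $NH^2|\mathcal A|/m\le\epsilon/2$. The rounded policy belongs to $\Pi^0$ for one of the runs. By (5), that run loses at most a further $\epsilon/2$ in expectation. ∎
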